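# An Elementary Proof of the NMFPCA Convergence Rates for Monotone Links and Balanced Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong, Song and Zhu base the theory of their functional joint model on convergence rates for nonlinear multivariate functional principal component analysis (NMFPCA). We derive the same rates by comparing the least squares criterion at two points, without entropy bounds or a preliminary consistency argument. We assume smooth increasing links with slopes bounded above and below, uniformly bounded smooth latent curves, and balanced designs. The mean is fitted first, and the local linear link is projected onto a fixed class. For a fixed number of components, we treat unpenalized least squares under a nondegeneracy condition. For a diverging or infinite number, we prescribe the pooled law of each latent process and enforce it by a penalty. The appendix containing the original conditions was unavailable to us, and we do not claim the original theorem in full generality.

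*Key words and phrases:* Functional principal component, Identifiability, Local linear smoothing, Monotone rearrangement, Unknown link function.

## 1. Introduction

Our goal is a simple proof of the result underlying the functional joint model of Zhong, Song and Zhu (ZSZ). That model summarizes blocks of genetic markers by NMFPCA scores and then regresses brain images on the scores. We take Theorem 1 of ZSZ as the main theorem, because their later theorems build on it. It gives rates for the latent curves, their covariance function, and the scores.

There are three difficulties. The link is smoothed against an index that is itself estimated. The number of parameters grows with the number of subjects. Finally, a good fit need not recover the latent curves, because the link can absorb a transformation of them.

Apart from ZSZ, the closest work we know is Ganti et al. (2015), who study a low-rank matrix observed through an unknown monotone link and bound the error of the fitted matrix. Latent copula models, such as that of Dey et al. (2026), remove the ambiguity by fixing the latent marginal laws.

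Our tools have familiar sources. We use the basic inequality of least squares (van de Geer, 2000), weighted orthogonal expansions as in smoothing spline theory (Gu, 2013), cell counting for kernel estimators (Györfi et al., 2002), and projection of a smoother onto a shape constraint (Mammen et al., 2001). For identification, we use the compact-operator view of additive models (Breiman and Friedman, 1985) and monotone rearrangement (Chernozhukov et al., 2009; Rigollet and Weed, 2019, Proposition 1).

Three observations keep the argument short. First, the local linear smoother has to be analyzed at only one index, which does not depend on the errors. A leverage calculation does this without any assumption on the density of the index. Second, one Cauchy–Schwarz inequality controls the noise using only second moments. Third, a crude bound suffices for the noise absorbed by the link: with $n$ subjects and about $\nu$ points per curve, $(n\nu)^{-1/2}$ is already below the squared target rate.

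The result falls short of a full-strength replacement in the following respects.

- ZSZ place their conditions, algorithm, and proofs in a Web Appendix that we could not consult. Our conditions may be stronger than theirs, and we cannot compare the two proofs directly.
- We require monotone links, comparable numbers of observations per curve, and bounded latent curves. The last requirement excludes exactly Gaussian scores.
- Our estimator fits the mean first and projects the link. A diverging number of components also requires a prescribed marginal law and a penalty.

Section 2 gives the model and Section 3 the estimator. Section 4 states the rates, and Section 5 lists what remains open. The Appendix contains all proofs and uses no result of ZSZ.

## 2. Model Setup

### 2.1 NMFPCA

For $i\le n$, $j\le p$, and $d\le n_{ij}$, we observe

$$X_{ijd}=\mu_{j0}(t_{ijd})+f_{j0}\{\eta_{ij0}(t_{ijd})\}+\varepsilon_{ijd},\qquad \eta_{ij0}(t)=\sum_{k=1}^{K_n}\xi_{ik}\phi_{jk}(t),\quad t\in[0,1].$$

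Here $p$ is fixed and $K_n\le\infty$. The sum is the Karhunen–Loève expansion of the centered process $\eta_{i0}=(\eta_{i10},\dots,\eta_{ip0})^T$. Its covariance $C(s,t)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_k=0$ for $k>K_n$.

Since $\mu_{j0}$ is the mean function, $Ef_{j0}\{\eta_{ij0}(t)\}=0$. Each link can absorb a scale factor, so we set $E\int\eta_{ij0}^2=1$. For a constant $L\ge1$, let

$$\mathcal F=\{f:\mathbb R\to\mathbb R:\ |f(0)|\le L,\ L^{-1}\le f'\le L,\ f'\text{ is }L\text{-Lipschitz}\}.$$

**(A1)** The subjects, including their observation schedules, are independent and identically distributed. The schedules are independent of the latent curves. Given both, the errors on each curve are centered and uncorrelated, with variances at most $L$.

**(A2)** Each $f_{j0}$ belongs to $\mathcal F$. For some $r>0$, the functions $\mu_{j0}$ and, almost surely, $\eta_{ij0}$ have Hölder norm of order $r$ at most $L$.

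**(A3)** There are deterministic sequences $\nu$ and $m\ge\nu^{1/2}$ with the following property. With probability tending to one, for all $i,j$, each of the $m$ equal cells of $[0,1]$ contains between $\nu/(Lm)$ and $L\nu/m$ of the times $t_{ijd}$.

Condition (A3) implies $n_{ij}\asymp\nu$.

### 2.2 Identification

The normalizations above do not identify the latent curves.

**Proposition 1.** *There are two models with $p=1$ and $K_n=2$ that satisfy (A1)–(A3) and generate identical data, but whose latent curves differ almost surely.*

This does not contradict ZSZ, whose identifiability conditions may exclude the example. We impose either a rank condition or a marginal condition. Write $\xi_i=(\xi_{ik})_k$ and $\phi_j=(\phi_{jk})_k$.

**(R)** The law of $\eta_{i0}$ and the number $K_n=K\ge2$ are fixed, with $K$ finite. The vector $\xi_i$ has a bounded density that vanishes outside a bounded open convex set $\Omega$ and is bounded away from zero on compact subsets of $\Omega$. For each $j$, the vector $\phi_j(t)$ is never zero. There are also times $t_0^\circ,\dots,t_K^\circ$, depending on $j$, such that any $K$ of the vectors $\phi_j(t_b^\circ)$ are linearly independent and

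$$\phi_j(t_b^\circ)^T\overline\Omega\subset\phi_j(t_0^\circ)^T\Omega,\qquad b=1,\dots,K.$$

**(M)** The number $K_n\le\infty$ is arbitrary. For an independent uniform time $T$, the distribution function $F_j$ of $\eta_{ij0}(T)$ is prescribed. It is absolutely continuous and satisfies $\int F_j(1-F_j)/F_j'\le L$, with $0/0=0$.

The times in (R) exist, for example, if $\Omega$ is symmetric, $\phi_j$ is analytic with linearly independent coordinates, and the width of $\phi_j(t)^T\Omega$ is not constant. One takes a generic $t_0^\circ$ near the largest width and generic other times near the smallest.

When $K_n=\infty$ and the latent process is symmetric, smooth odd increasing transformations give other representations of the same data, and (M) chooses among them. For finite $K_n$, it is real prior information.

## 3. Estimation Procedure

Let $\mathcal S_n$ be the span of a B-spline basis $B_n$ of dimension $k_n$. For an array of functions $u=(u_{ij})$, put

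$$\|u\|_n^2=\frac1n\sum_{i,j}\int_0^1u_{ij}^2,\qquad \|u\|_o^2=\frac1{n\nu}\sum_{i,j,d}u_{ij}(t_{ijd})^2.$$

The second norm and its inner product $\langle\cdot,\cdot\rangle_o$ also apply to data arrays. We write $f(\eta)$ for $(f_j\circ\eta_{ij})$.

Let $\hat\mu_j$ be the least squares fit from $\mathcal S_n$ to the pooled observations of variable $j$, and set $y_{ijd}=X_{ijd}-\hat\mu_j(t_{ijd})$. Let $\Theta_n$ consist of the arrays

$$\eta_{ij}(t)=x_i^T\Gamma_jB_n(t),\quad x_i\in\mathbb R^{K_n},\qquad \sum_i\eta_{ij}=0,\qquad \frac1n\sum_i\int\eta_{ij}^2=1.$$

If $K_n=\infty$, there is no rank restriction.

Given $\eta\in\Theta_n$ and $j$, smooth $y_{ijd}$ against $\eta_{ij}(t_{ijd})$ by local linear regression with kernel $\mathcal K$ and bandwidth $h_1$. Let $f_{\eta,j}\in\mathcal F$ be closest in sum of squares to the resulting fitted values. It exists because $\mathcal F$ is compact under locally uniform convergence.

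The estimator $\hat\eta$ minimizes over $\Theta_n$, to within $1/n$,

$$\|y-f_\eta(\eta)\|_o^2+\tau W(\eta)^2. \tag{3.1}$$

Under (R), we take $\tau=0$, so (3.1) is the residual sum of squares (3.6) of ZSZ, rescaled. Under (M), we take $\tau=1$ and

$$W(\eta)^2=\sum_j\int_0^1(\eta_j^\uparrow-F_j^{-1})^2,$$

where $\eta_j^\uparrow$ is the quantile function of $\eta_{ij}(t)$ when $(i,t)$ is uniform. The choice of $\hat\eta$ is measurable and treats subjects symmetrically. Symmetry can be arranged by labeling the subjects at random.

**(A4)** The splines have fixed order at least $\max(r,2)$ and simple knots with bounded mesh ratio. The kernel is bounded, nonnegative, supported on $[-1,1]$, and bounded away from zero on $[-1/2,1/2]$. Moreover, $k_n\to\infty$, $k_n/m\to0$, $h_1\to0$, and $n\nu h_1\to\infty$.

Suppose $n_{ij}\asymp\nu$. For equally spaced times we may take $m\asymp\nu$, and the limits in (A4) become exactly those in Theorem 1 of ZSZ. For independent times with density bounded above and below, Chernoff's bound provides a suitable $m$ if $(k_n+\nu^{1/2})\log(n\nu)=o(\nu)$.

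Finally, let $(\hat\lambda_k,\hat\phi_{\cdot k})$ be the eigenpairs of $\hat C(s,t)=n^{-1}\sum_i\hat\eta_i(s)\hat\eta_i(t)^T$, with the usual convention $\langle\hat\phi_{\cdot k},\phi_{\cdot k}\rangle\ge0$. The estimated scores are $\hat\xi_{ik}=\langle\hat\eta_i,\hat\phi_{\cdot k}\rangle$.

## 4. Asymptotic Properties

Let $\delta_k=\min_{l\le k}(\lambda_l-\lambda_{l+1})$. The rates of ZSZ are

$$r_{\eta,i}=\Big(\sum_j\frac{k_n}{n_{ij}}\Big)^{1/2}+b_n,\qquad r_G=\Big(\sum_{i,j}\frac{k_n}{nn_{ij}}\Big)^{1/2}+b_n,$$

where

$$b_n=k_n^{-r}+h_1^2+\Big\{\sum_j\Big(\sum_ih_1n_{ij}\Big)^{-1}\Big\}^{1/2}+n^{-1/2}.$$

We write $\|\cdot\|_2$ for the $L^2$ norm, taken over $[0,1]^2$ for covariance functions. The symbol $\lesssim$ hides a deterministic constant that does not depend on $n$.

**Theorem 1.** *Assume (A1)–(A4) and either (R) or (M). The estimator of Section 3 satisfies, for each $i$ and each $k$ with $\delta_k>0$,*

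(a) $\|\hat\eta_i-\eta_{i0}\|_2=O_p(r_{\eta,i})$;

(b) $\|\hat C-C\|_2=O_p(r_G)$;

(c) $\hat\xi_{ik}-\xi_{ik}=O_p\{\max(r_{\eta,i},\delta_k^{-1}r_G)\}$.

Under (M), the constants do not depend on $K_n$. Under (R), they depend on the fixed latent model. In both cases, the following inequality turns a good fit into good latent curves.

**Proposition 2.** *Assume (A1), (A2), and either (R) or (M). There are variables $A_n=O_p(n^{-1/2})$ such that, with probability tending to one, all $\eta\in\Theta_n$ and $f\in\mathcal F^p$ satisfy*

$$\|\eta-\eta_0\|_n\lesssim\|f(\eta)-f_0(\eta_0)\|_n+\tau W(\eta)+A_n.$$

*Under (M), one may take $A_n=W(\eta_0)$.*

The rate in Theorem 2 of ZSZ also follows. Let $\zeta_{ik}=\Phi(\lambda_k^{-1/2}\xi_{ik})-1/2$, where $\Phi$ is the standard normal distribution function. Define $\hat\zeta_{ik}$ likewise, with value zero if $\hat\lambda_k=0$.

**Corollary 1.** *Under the conditions of Theorem 1, $\hat\zeta_{ik}-\zeta_{ik}=\lambda_k^{-1/2}O_p\{\max(r_{\eta,i},\delta_k^{-1}r_G)\}$.*

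## 5. Concluding Remarks

Once identification is quantified, the rates follow from one comparison of the criterion and two second-moment bounds. Any other identification scheme that yields Proposition 2 with $\tau=0$ gives Theorem 1 by the same proof.

We have not treated unpenalized least squares with diverging $K_n$, unbalanced designs, nonmonotone links, or the convergence of an iterative algorithm. Theorems 3 and 4 of ZSZ, on the image regression, are also outside our result.

## Appendix: Proofs

Throughout, $\mathbb E_n$ denotes the average over subjects.

### A.1 Two lemmas

On a fixed bounded interval, put $\|u\|_{(\kappa)}^2=\int u^2+\kappa^{-2}\int u'^2$ for $\kappa\ge1$. Let $H^1$ be the space of absolutely continuous functions for which this norm is finite.

**Lemma 1.** (i) *Let $x_1,\dots,x_N$ be points of the interval, and let the $\varepsilon_a$ be centered and uncorrelated with variances at most $L$. There is a variable $Z$ with $EZ^2\lesssim N\kappa$ such that*

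$$\Big|\sum_a\varepsilon_au(x_a)\Big|\le Z\|u\|_{(\kappa)}\quad\text{for all }u\in H^1.$$

(ii) *Let $(\chi_i,U_i,V_i)$ be i.i.d., where $\chi_i\in\{0,1\}$ and $U_i,V_i$ lie in fixed bounded intervals when $\chi_i=1$. There is a variable $Z$ with $EZ^2\lesssim1/n$ such that*

$$|(\mathbb E_n-E)\chi_iu(U_i)v(V_i)|\le Z\|u\|_{(1)}\|v\|_{(1)}\quad\text{for all }u,v\in H^1.$$

*Proof.* Rescale to $[0,1]$ and expand $u=\sum_{l\ge0}u_le_l$ in the orthonormal cosine basis, for which $|e_l|\le\sqrt2$. Then $\|u\|_{(\kappa)}^2=\sum_lw_lu_l^2$, where $w_l=1+\pi^2l^2/\kappa^2$ and $\sum_lw_l^{-1}\lesssim\kappa$. In particular, the series converges uniformly. By Cauchy–Schwarz, we may take, respectively,

$$Z^2=\sum_l\frac{\{\sum_a\varepsilon_ae_l(x_a)\}^2}{w_l},\qquad Z^2=\sum_{l,l'}\frac{\{(\mathbb E_n-E)\chi_ie_l(U_i)e_{l'}(V_i)\}^2}{w_lw_{l'}}.$$

The numerators have expectations at most $2LN$ and $4/n$. ∎

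**Lemma 2.** *Take $x_a,\varepsilon_a$ as in Lemma 1(i). Let $y_a=f(x_a)+z_a+\varepsilon_a$, where $f\in\mathcal F$ and the $z_a$ are arbitrary and may depend on the errors. For a kernel as in (A4) and a bandwidth $h\le1$, the local linear fitted values $\tilde y_a$ satisfy*

$$\sum_a\{\tilde y_a-f(x_a)\}^2\lesssim Nh^4+\sum_az_a^2+V,\qquad EV\lesssim h^{-1}.$$

*Proof.* Put $\mathcal K_{ab}=\mathcal K\{(x_b-x_a)/h\}$. Since $\mathcal K_{aa}>0$, there is an affine function $\ell_a$ such that

$$\ell(x_a)=\sum_b\mathcal K_{ab}\ell_a(x_b)\ell(x_b)\quad\text{for every affine }\ell.$$

The normal equations give $\tilde y_a=\sum_bw_{ab}y_b$ with $w_{ab}=\mathcal K_{ab}\ell_a(x_b)$. These weights reproduce affine functions, and

$$\sum_bw_{ab}^2\lesssim\sum_b\mathcal K_{ab}\ell_a(x_b)^2=\ell_a(x_a).$$

Divide the line into half-open cells of length $h/2$. Let $\pi_a$ be the leverage of $x_a$ in the ordinary straight-line regression on the points of its cell $I$. Then

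$$\ell_a(x_a)^2\le\pi_a\sum_{x_b\in I}\ell_a(x_b)^2\lesssim\pi_a\sum_b\mathcal K_{ab}\ell_a(x_b)^2=\pi_a\ell_a(x_a).$$

The leverages in a cell sum to at most two. Hence

$$\sum_{x_a\in I}\sum_bw_{ab}^2\lesssim1. \tag{A.1}$$

Subtracting the tangent to $f$ at $x_a$ gives

$$|\tilde y_a-f(x_a)|\le\sum_b|w_{ab}|(Lh^2+|z_b|)+\Big|\sum_bw_{ab}\varepsilon_b\Big|.$$

For $x_a\in I$, only points in the five cells centered on $I$ contribute. By Cauchy–Schwarz and (A.1), the squares of the first term sum to $\lesssim\sum_b(h^4+z_b^2)$. The squares of the second term have expected sum at most $L\sum_{a,b}w_{ab}^2\lesssim h^{-1}$, because $O(h^{-1})$ cells are occupied. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

We use Proposition 2, which is proved independently in A.3. Put

$$\rho=(k_n/\nu)^{1/2}+k_n^{-r}+h_1^2+(n\nu h_1)^{-1/2}+n^{-1/2}.$$

We work on the event in (A3), where $r_{\eta,i}\asymp r_G\asymp\rho$.

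Two standard spline facts are needed (Schumaker, 2007). First, $\|s'\|_2\lesssim k_n\|s\|_2$ for $s\in\mathcal S_n$. Second, there is a linear quasi-interpolant $\Pi$ into $\mathcal S_n$ such that, on a Hölder ball of order $r$,

$$\|u-\Pi u\|_\infty\lesssim k_n^{-r},\qquad\|(\Pi u)'\|_\infty\lesssim1+k_n^{1-r}.$$

If $s,t$ lie in a cell $I$ of length $1/m$, then $u(s)^2\le2u(t)^2+2m^{-1}\int_Iu'^2$. Average one variable over $I$ and the other over the observation times in $I$, and sum over the cells. This gives

$$\int u^2\lesssim\frac1\nu\sum_du(t_{ijd})^2+\frac1{m^2}\int u'^2, \tag{A.2}$$

and the same inequality with $\int u^2$ and $\nu^{-1}\sum_du(t_{ijd})^2$ interchanged. Since $k_n/m\to0$, the discrete and integral norms are equivalent on $\mathcal S_n$, uniformly in $i,j$.

**Step 1: a comparison point.** Let

$$\eta_{ij}^*=\Pi(\eta_{ij0}-\mathbb E_n\eta_{ij0})/s_j,$$

where $s_j$ makes $\mathbb E_n\int\eta_{ij}^{*2}=1$. By linearity, $\eta^*\in\Theta_n$. Chebyshev's inequality gives $\|\mathbb E_n\eta_{ij0}\|_2=O_p(n^{-1/2})$ and $s_j=1+O_p(\rho)$. Applying norm equivalence to $\eta^*-\Pi\eta_0$, we obtain

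$$\|\eta^*-\eta_0\|_n+\|\eta^*-\eta_0\|_o=O_p(\rho). \tag{A.3}$$

With probability tending to one, $|\eta_{ij}^*|\lesssim1$ and $|(\eta_{ij}^*)'|\lesssim1+k_n^{1-r}$. Under (M), the contraction (A.6) below also gives $W(\eta^*)\le W(\eta_0)+\|\eta^*-\eta_0\|_n=O_p(\rho)$.

Next fix $j$, and let $P$ be the Euclidean projection defining $\hat\mu_j$. The centered data vector is $\sum_iR_i$, where $R_i$ is supported on subject $i$. Given the schedules, these vectors are independent and centered, with $E|R_i|^2\lesssim\nu$. By norm equivalence, each subject carries a fraction $O(1/n)$ of the squared length of any pooled spline vector. Thus $|PR_i|^2\lesssim|R_i|^2/n$, and $E|P\sum_iR_i|^2\lesssim\nu$. Adding the approximation error gives $\|\hat\mu-\mu_0\|_o=O_p(n^{-1/2}+k_n^{-r})$.

Consequently,

$$y=f_0(\eta^*)+z+\varepsilon,\qquad\|z\|_o=O_p(\rho).$$

The array $\eta^*$ depends only on the latent curves, so Lemma 2 applies conditionally on them and the schedules. Since $f_{j0}\in\mathcal F$, projection onto $\mathcal F$ at most doubles the error. With $f^*=f_{\eta^*}$ and $u^*=f^*(\eta^*)-f_0(\eta^*)$, we get $\|u^*\|_o=O_p(\rho)$.

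**Step 2: the basic inequality.** Put

$$\hat f=f_{\hat\eta},\qquad \hat u=\hat f(\hat\eta)-f_0(\eta^*),\qquad e=\hat\eta-\eta^*,\qquad D=\|e\|_n.$$

Comparing (3.1) at $\hat\eta$ and $\eta^*$ gives

$$\|\hat u-z\|_o^2+\tau W(\hat\eta)^2\le O_p(\rho^2)+2\langle\varepsilon,\hat u-u^*\rangle_o.$$

Split $\hat u-u^*=v+(\hat f-f^*)(\eta^*)$, where $v=\hat f(\hat\eta)-\hat f(\eta^*)$. We have $|v|\le L|e|$ and

$$|v'|=\big|\hat f'(\hat\eta)e'+\{\hat f'(\hat\eta)-\hat f'(\eta^*)\}(\eta^*)'\big|\lesssim|e'|+k_n|e|.$$

Since $e_{ij}$ is a spline, $\|v_{ij}\|_{(k_n)}\lesssim\|e_{ij}\|_2$. Apply Lemma 1(i) to each curve with $\kappa=k_n$, and then Cauchy–Schwarz over $i,j$. This yields

$$|\langle\varepsilon,v\rangle_o|\le O_p\{(k_n/\nu)^{1/2}\}\,D.$$

For the other term, apply Lemma 1(i) for each $j$ to the pooled points $\eta_{ij}^*(t_{ijd})$, with $\kappa=1$. Since $\|\hat f_j-f_j^*\|_{(1)}\lesssim1$ on a bounded interval,

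$$|\langle\varepsilon,(\hat f-f^*)(\eta^*)\rangle_o|=O_p\{(n\nu)^{-1/2}\}=O_p(\rho^2).$$

Therefore

$$\|\hat u\|_o^2+\tau W(\hat\eta)^2\le O_p(\rho)(D+\rho). \tag{A.4}$$

**Step 3: the latent curves.** The chain rule gives $\|\hat u'\|_n\lesssim k_nD+1+k_n^{1-r}$. Since $m^{-1}\le\rho$ and $k_n/m\to0$, (A.2) implies

$$\|\hat u\|_n\lesssim\|\hat u\|_o+o(1)D+\rho.$$

Proposition 2 and (A.3) now give

$$D\lesssim\|\hat u\|_o+\tau W(\hat\eta)+o(1)D+O_p(\rho).$$

Absorb the term $o(1)D$, square, and use (A.4). The result is $D^2\le O_p(\rho)(D+\rho)$. Hence $D=O_p(\rho)$, and

$$\|\hat\eta-\eta_0\|_n=O_p(\rho). \tag{A.5}$$

**Step 4: the three conclusions.** For $M>0$, at most $n/M^2$ subjects satisfy $\|\hat\eta_i-\eta_{i0}\|_2>M\|\hat\eta-\eta_0\|_n$. By exchangeability, a given subject does so with probability at most $M^{-2}$. Together with (A.5), this proves (a).

Let $\tilde C(s,t)=\mathbb E_n\eta_{i0}(s)\eta_{i0}(t)^T$. Independence and boundedness give $E\|\tilde C-C\|_2^2\lesssim1/n$, while

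$$\|\hat C-\tilde C\|_2\le\|\hat\eta-\eta_0\|_n(\|\hat\eta\|_n+\|\eta_0\|_n)=O_p(\rho).$$

This proves (b).

The perturbation bounds of Bosq (2000, Lemmas 4.2 and 4.3) state that

$$|\hat\lambda_k-\lambda_k|\le\|\hat C-C\|_2,\qquad\|\hat\phi_{\cdot k}-\phi_{\cdot k}\|_2\le2\sqrt2\,\delta_k^{-1}\|\hat C-C\|_2.$$

Since $|\hat\xi_{ik}-\xi_{ik}|\le\|\hat\eta_i-\eta_{i0}\|_2+\|\eta_{i0}\|_2\|\hat\phi_{\cdot k}-\phi_{\cdot k}\|_2$, part (c) follows. ∎

For the corollary, suppose first that $\|\hat C-C\|_2\le\lambda_k/2$. Since $\Phi'$ and $\xi_{ik}$ are bounded,

$$|\hat\zeta_{ik}-\zeta_{ik}|\lesssim\lambda_k^{-1/2}\big(|\hat\xi_{ik}-\xi_{ik}|+\lambda_k^{-1}\|\hat C-C\|_2\big).$$

Otherwise the same bound holds, because its left side is at most one and $\lambda_k\le p$. Now use $\delta_k\le\lambda_k$. ∎

### A.3 Proof of Proposition 2

It suffices to treat one $j$, which we drop from the notation. Put $g=f^{-1}\circ f_0$. Then $L^{-2}\le g'\le L^2$, and $|g(0)|$ and the Lipschitz constant of $g'$ are bounded in terms of $L$. Also,

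$$\|\eta-g(\eta_0)\|_n\le L\|f(\eta)-f_0(\eta_0)\|_n.$$

We may therefore work with the left side.

**Under (M).** The $L^2$ distance between two quantile functions is the Wasserstein distance $W_2$, the smallest root mean square distance over all couplings of the two laws. In particular,

$$\|u^\uparrow-v^\uparrow\|_2\le\|u-v\|_n. \tag{A.6}$$

Since $g$ is increasing, $\{g(\eta_0)\}^\uparrow=g(\eta_0^\uparrow)$. Thus

$$\|g(\eta_0)-\eta_0\|_n=\|g(\eta_0^\uparrow)-\eta_0^\uparrow\|_2\le\|g(\eta_0)-\eta\|_n+\|\eta^\uparrow-\eta_0^\uparrow\|_2,$$

and so

$$\|\eta-\eta_0\|_n\le2\|\eta-g(\eta_0)\|_n+W(\eta)+W(\eta_0).$$

The empirical law $F_n$ of $n$ independent draws from $F$ satisfies

$$EW_2^2(F_n,F)\le\frac2{n+1}\int\frac{F(1-F)}{F'}$$

(Bobkov and Ledoux, 2019, Theorem 5.1). Apply this to $\eta_{i0}(T_i)$ with independent uniform $T_i$. The pooled law of $\eta_0$ is the conditional mean of $F_n$ given the curves. Averaging the optimal couplings therefore gives $EW(\eta_0)^2\le2L/(n+1)$, as required.

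**Under (R).** Any $K+1$ values of a rank-$K$ process satisfy a linear relation. We show that this forces $g$ to be nearly affine. The argument is a quantitative form of Pexider's functional equation.

*Step 1: an inequality for additive functions.* For $\mathbf t=(t_0,\dots,t_K)$ near $\mathbf t^\circ$, there are nonzero coefficients $a_b$, continuous in $\mathbf t$, with $a_0=1$ and $\sum_ba_b\phi(t_b)=0$. The vector $Y_i=(a_b\eta_{i0}(t_b))_{b=0}^K$ is the image of $\xi_i$ under a linear bijection onto the hyperplane $H=\{y:\sum_by_b=0\}$.

Choose a compact interval $J\subset\phi(t_0^\circ)^T\Omega$ whose interior contains $\phi(t_b^\circ)^T\overline\Omega$ for all $b\ge1$. This interior contains zero, because $0=E\xi_i\in\Omega$. At $\mathbf t^\circ$, choose a closed segment $\Sigma$ in the image of $\Omega$ whose zeroth coordinate covers $J$. Put

$$\mathcal B=\Sigma+\big(H\cap[-\ell,\ell]^{K+1}\big).$$

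Take $\ell>0$ and a box $U$ around $\mathbf t^\circ$ small enough that, uniformly for $\mathbf t\in U$, the density of $Y_i$ is bounded away from zero on $\mathcal B$, and $\eta_{i0}(t_b)\in J$ for $b\ge1$.

Let $J_b$ be the $b$th coordinate projection of $\mathcal B$, so that $J\subset J_0$. Since $K\ge2$, the slices $\{y_b=s\}$, $|s|\le\ell$, of $H\cap[-\ell,\ell]^{K+1}$ have $(K-1)$-dimensional volume bounded away from zero. Under the uniform law on $\mathcal B$, each $y_b$ therefore has a density bounded above and away from zero on $J_b$. Each pair of distinct coordinates has a bounded joint density.

Consider the nonnegative quadratic form $E\{\sum_bu_b(y_b)\}^2$ on the direct sum of the marginal $L^2$ spaces. Its cross terms have bounded kernels, so its operator is the identity plus a compact operator. The form is thus coercive on the orthogonal complement of its null space.

Suppose $\sum_bu_b(y_b)=0$ on $\mathcal B$. Use $y_1,\dots,y_K$ as coordinates and apply the distributional derivative $\partial_1\partial_2$. This gives $u_0''=0$, and the same argument applies to every $u_b$. The null space therefore consists of affine functions, and their slopes agree because their sum vanishes on $H$.

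It follows that from any $(u_b)$ we can subtract affine functions with a common slope to obtain $(v_b)$ such that $\sum_bv_b(y_b)=\sum_bu_b(y_b)$ on $\mathcal B$ and

$$\omega^2:=\sum_b\int_{J_b}v_b^2\lesssim E\Big[1_{\mathcal B}(Y_i)\Big\{\sum_bv_b(Y_{ib})\Big\}^2\Big]. \tag{A.7}$$

Here the functions and $\mathbf t$ are held fixed in the expectation.

*Step 2: choosing the times.* Let $Z(\mathbf t)$ be the sum over $b,b'$ of the variables given by Lemma 1(ii) for $(1_{\mathcal B}(Y_i),Y_{ib},Y_{ib'})$. Let $Z_1(t)$ be the variable for $(1_J\{\eta_{i0}(t)\},\eta_{i0}(t),\eta_{i0}(t))$. Define

$$A_n^2=|\mathbb E_n\xi_i|^2+(\|\eta_0\|_n-1)^2+\int_UZ^2+\int_0^1Z_1^2.$$

Then $EA_n^2\lesssim1/n$, and $A_n$ does not depend on $(\eta,f)$. Put

$$q(t)^2=\mathbb E_n[\eta_i(t)-g\{\eta_{i0}(t)\}]^2,\qquad\Delta=\|q\|_2+A_n.$$

We must show that $\|\eta-\eta_0\|_n\lesssim\Delta$. The left side is bounded, so we may suppose that $\Delta$ is below a small constant. By averaging over $U$, choose $\mathbf t\in U$ with

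$$Z(\mathbf t)+\sum_b\{q(t_b)+Z_1(t_b)\}\lesssim\Delta.$$

*Step 3: $g$ is nearly affine.* Since $\eta$ has rank at most $K$, some unit vector $c$ satisfies $\sum_bc_b\eta_i(t_b)=0$ for all $i$. With $u_b(s)=c_bg(s/a_b)$, this gives

$$\mathbb E_n\Big\{\sum_bu_b(Y_{ib})\Big\}^2\le\sum_bq(t_b)^2\lesssim\Delta^2.$$

The corresponding $v_b$ have bounded $L^2$ norms and bounded second derivatives. On a fixed interval, the interpolation inequality

$$\|v\|_{(1)}^2\lesssim\|v\|_2(\|v\|_2+\|v''\|_2)$$

holds (Adams and Fournier, 2003, Theorem 5.2), so $\|v_b\|_{(1)}^2\lesssim\omega$. Lemma 1(ii) and (A.7) give $\omega^2\lesssim\Delta^2+\Delta\omega$. Hence $\omega\lesssim\Delta$.

The least squares slope of a function on an interval is a weighted average of its derivative. For $u_b$ on $J_b$, it thus equals $c_b\gamma_b/a_b$ with $\gamma_b\in[L^{-2},L^2]$. These slopes differ from the common slope in Step 1 by $O(\omega)$. So $|c_b|\lesssim|c_0|+\Delta$ for all $b$, and therefore $|c_0|\gtrsim1$. Subtracting from $g$ its least squares line on $J_0$, we obtain

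$$g(s)=\alpha+\gamma s+w(s),\qquad\gamma\in[L^{-2},L^2],\qquad\|w\|_{L^2(J_0)}\lesssim\Delta.$$

Interpolation again gives $\|w\|_{(1)}^2\lesssim\Delta$. The density of $\eta_{i0}(t)$ is bounded uniformly in $t$, because $\phi$ is continuous and never zero. Lemma 1(ii) thus bounds $\mathbb E_n(1_Jw^2)\{\eta_{i0}(t)\}$ by a multiple of $\Delta^2+Z_1(t)\Delta$. For every $t$, it follows that

$$\mathbb E_n\Big[1_J\{\eta_{i0}(t)\}\{\eta_i(t)-\alpha-\gamma\eta_{i0}(t)\}^2\Big]\lesssim q(t)^2+Z_1(t)^2+\Delta^2. \tag{A.8}$$

*Step 4: removing the indicator.* Choose $\sigma>0$ so small that $|\xi_i|\le\sigma$ implies $\eta_{i0}(t)\in J$ for all $t$. With probability tending to one, the smallest eigenvalue of

$$M_n=\mathbb E_n\big[1\{|\xi_i|\le\sigma\}\xi_i\xi_i^T\big]$$

exceeds a positive constant. The same is then true of $\mathbb E_n\xi_i\xi_i^T$.

At $t_1,\dots,t_K$, the indicator in (A.8) equals one. Averaging over $i$ and using $\sum_i\eta_i=0$ gives $|\alpha|\lesssim\Delta$. The $K$ vectors $(\eta_i(t_b))_i$, $b\ge1$, are therefore within $O(\Delta)$ of $(\gamma\xi_i^T\phi(t_b))_i$ in root mean square. In particular, their Gram matrix is uniformly positive definite.

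Since $\eta$ has rank at most $K$, we can write

$$\eta_i(t)=\sum_{b=1}^K\theta_b(t)\eta_i(t_b),\qquad\sum_b\|\theta_b\|_2^2\lesssim\|\eta\|_n^2=1.$$

With $\psi(t)=\gamma\sum_b\theta_b(t)\phi(t_b)$, this gives $\|\eta-\xi^T\psi\|_n\lesssim\Delta$. Restrict (A.8) to subjects with $|\xi_i|\le\sigma$ and integrate over $t$. Combining the two bounds yields

$$\int(\psi-\gamma\phi)^TM_n(\psi-\gamma\phi)\lesssim\Delta^2.$$

Hence $\|\eta-\gamma\eta_0\|_n\lesssim\Delta$. Finally, $\|\eta\|_n=1$ and $\|\eta_0\|_n=1+O(\Delta)$ force $\gamma=1+O(\Delta)$. ∎

### A.4 Proof of Proposition 1

Let $V$ be uniform on $[-1,1]$ and put $S(t)=V(1+t)$. For $a=1,2$, let $g_a(x)=c_a(x+ax^3)$, where $c_a>0$ makes $E\int g_a(S)^2=1$. The process $\eta^{(a)}=g_a(S)$ is centered, bounded, smooth, and of rank two.

Let $f^{(a)}$ be the inverse of $g_a$ on $g_a([-2,2])$, extended by its tangent lines. It belongs to $\mathcal F$ for large $L$, and $f^{(a)}(\eta^{(a)})=S$ has mean zero. With the same mean function, design, and errors, the two models generate identical data. However, $g_1-g_2$ is a nonzero polynomial, so $\eta^{(1)}\ne\eta^{(2)}$ almost surely. ∎
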